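# Theory-Minimal Abduction in Belnap–Dunn Logic and Beyond: A Classification by Hypothesis Language

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the complexity of theory-minimal abduction depends on the forms of literals allowed as hypotheses. We work in *ordered logics*: finite-valued logics with conjunction and disjunction in which satisfaction is monotone for a partial order on the values and the conditions $p\geq d$ are expressible. Belnap–Dunn logic $\mathsf{BD}$ and classical logic are examples. Theories and observations are unrestricted, and each hypothesis confines one variable to a set of values from a fixed family. We prove a dichotomy, with a decidable criterion, for every ordered logic and every such family. Either solution recognition, relevance and necessity are complete for $\Pi^{\mathsf P}_2$, $\Sigma^{\mathsf P}_3$ and $\Pi^{\mathsf P}_3$, or they belong to $\Theta^{\mathsf P}_2$, $\Sigma^{\mathsf P}_2$ and $\Pi^{\mathsf P}_2$. For $\mathsf{BD}$, we determine the exact complexity of all three tasks for every family. In particular, recognition is complete for $\mathsf{DP}$, $\mathsf{BH}_4$, $\Theta^{\mathsf P}_2$ or $\Pi^{\mathsf P}_2$. As a special case, we close all gaps in the complexity table of Bienvenu, Inoue and Kozhemiachenko (2024).

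## 1 Introduction

Abduction asks for assumptions under which a theory $\Gamma$ accounts for an observation $\chi$ (Eiter and Gottlob 1995). A solution is a conjunction of hypotheses that is consistent with $\Gamma$ and, together with it, entails $\chi$. It is *proper* if it does not entail $\chi$ alone. It is *theory-minimal* if, in addition, no proper solution is strictly weaker modulo $\Gamma$. Three tasks arise: recognising a theory-minimal solution, and deciding whether a hypothesis occurs in some such solution (relevance) or in all of them (necessity).

**Theory-Minimal Solutions.** Bienvenu, Inoue and Kozhemiachenko (2024) studied abduction from possibly contradictory theories in the four-valued logic $\mathsf{BD}$ (Dunn 1976; Belnap 1977). Their hypotheses are literals of $\mathcal L_\triangle$, where $\triangle p$ reports information supporting $p$, or atomic literals of $\mathcal L_\circ$, where $\circ p$ and $\bullet p$ report reliable and unreliable information. Their classification (Table 2 there) gives only upper bounds for the three theory-minimal tasks, namely $\Pi^{\mathsf P}_2$, $\Sigma^{\mathsf P}_3$ and $\Pi^{\mathsf P}_3$. Inoue and Kozhemiachenko (2025) list the same bounds for classical logic. The journal version of the former paper (Bienvenu, Inoue and Kozhemiachenko 2026) extends the framework to theories with implication and to Horn theories.

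The closest lower bound we know is due to Cooper and Amgoud (2023). They show that recognising coverage-based prime-implicant explanations of a classifier under constraints is $\Pi^{\mathsf P}_2$-complete. Their comparison of explanations is entailment modulo the constraints, so the classical recognition bound is essentially theirs.

**Hypothesis Languages.** Solution existence in classical abduction has been classified under restrictions on theories and hypotheses (Creignou and Zanuttini 2006; Nordh and Zanuttini 2008). With four values there are fourteen non-trivial statements about one variable, and $\mathcal L_\triangle$ and $\mathcal L_\circ$ each select four of them. The selection matters because $\mathsf{BD}$-formulas are monotone in the information order. Often one can test minimality by adding all entailed hypotheses and then weakening one variable at a time. The next example shows how this can fail.

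**Example 1.** Either a test is running ($t$), or both the pump and the valve are faulty ($p\wedge q$). The system is under load ($s$), and an alarm indicates $\chi=p\wedge(q\vee s)$. Let $\Gamma=\{t\vee(p\wedge q),s\}$, with hypotheses $\neg\triangle t$, $p$ and $q$. The proper solution $\neg\triangle t$ entails all three hypotheses modulo $\Gamma$. Deleting any one of the three yields a term that is improper or equivalent to $\neg\triangle t$ modulo $\Gamma$. Nevertheless, $p$ is a strictly weaker proper solution.

**Contributions.** We identify three finite configurations of sets of truth values that account for all hardness above $\Theta^{\mathsf P}_2$ in solution recognition. They yield a dichotomy for every ordered logic and every language of one-variable hypotheses (Theorems 2 and 3). For $\mathsf{BD}$, we obtain completeness results for all three tasks and all $2^{14}-1$ languages (Table 1). The bounds left open for $\mathcal L_\triangle$, $\mathcal L_\circ$ and classical logic are tight (Corollary 1). Closely related languages behave differently: with only $\circ p$ and $\bullet p$, recognition is $\Theta^{\mathsf P}_2$-complete.

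**Plan of the Paper.** Section 2 defines ordered logics. Section 3 introduces abduction problems and the three configurations. Section 4 gives minimality tests, and Section 5 proves the dichotomy. Section 6 completes the classification for $\mathsf{BD}$, and Section 7 discusses open questions.

## 2 $\mathsf{BD}$ and Other Ordered Logics

A finite-valued logic has a finite set $D$ of at least two values, some of them designated, and finitely many connectives given by truth tables. We write $v\models\phi$ if $v(\phi)$ is designated. Entailment is preservation of satisfaction.

**Definition 1.** Such a logic is *ordered* by a partial order $\leq$ on $D$ if:

- (O1) $v\models\phi$ and $v\leq w$ pointwise imply $w\models\phi$;
- (O2) it has connectives $\wedge$ and $\vee$ such that a conjunction is satisfied iff both arguments are, and a disjunction iff at least one is;
- (O3) for each $d$ that is not a least element, some formula in the single variable $p$ is satisfied exactly when $v(p)\geq d$.

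The logic $\mathsf{BD}$ has values $\mathbf 4=\{\mathbf T,\mathbf F,\mathbf B,\mathbf N\}$ (only true, only false, both, neither), with $\mathbf T$ and $\mathbf B$ designated. Negation exchanges truth and falsity. A conjunction is true iff both conjuncts are true and false iff one is false, and disjunction is dual. The logic is ordered by the information order: $\mathbf N$ is least, $\mathbf B$ is greatest, and $\mathbf T,\mathbf F$ are incomparable. The formulas $p$, $\neg p$ and $p\wedge\neg p$ witness (O3). The constant valuation $\mathbf B$ satisfies every formula, and the constant valuation $\mathbf N$ satisfies none.

Strong Kleene logic and the Logic of Paradox inherit this order. Classical logic $\mathsf{CPL}$ is ordered by equality. So is $\mathsf{BD}_\triangle$, the expansion of $\mathsf{BD}$ in which $\triangle\phi$ is $\mathbf T$ if $\phi$ is designated and $\mathbf F$ otherwise.

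**Convention 1.** We write ${\uparrow}E$ and ${\downarrow}E$ for the upward and downward closures of $E\subseteq D$, and write subsets of $\mathbf 4$ as strings such as $\mathbf{TB}$. A *condition* is a Boolean combination of atoms $p\in E$. It is *monotone* (*antitone*) if it is built with $\wedge$ and $\vee$ from atoms whose sets are up-sets (down-sets).

By (O2) and (O3), a monotone condition that is satisfiable and not valid can be turned into an equivalent formula in polynomial time.

Recall that $\mathsf{DP}$ consists of intersections of an $\mathsf{NP}$ set with a $\mathsf{coNP}$ set, and $\mathsf{BH}_4$ of unions of two $\mathsf{DP}$ sets (Cai et al. 1988). The class $\Theta^{\mathsf P}_2$ is polynomial time with one round of parallel $\mathsf{NP}$ queries. We use two known results.

- Any constant number of such rounds gives the same class (Buss and Hay 1991).
- Call classical formulas $\phi_1,\dots,\phi_{2n}$ *nested* if the satisfiable ones form an initial segment. Deciding whether a nested sequence has an odd number of satisfiable members is $\Theta^{\mathsf P}_2$-hard, and is $\mathsf{BH}_4$-hard for sequences of length four (Wagner 1987; Cai et al. 1988).

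## 3 Abduction with Signed Hypotheses

Fix an ordered logic. We borrow our literals from signed logic (see Beckert, Hähnle and Manyà 2000).

**Definition 2.** A *sign* is a non-empty proper subset of $D$. A *hypothesis language* is a non-empty set $\mathcal S$ of signs. A *literal* $S{:}p$, with $S\in\mathcal S$, is satisfied iff $v(p)\in S$. A *term* is a finite set of literals, read conjunctively.

The $\mathcal L_\triangle$-literals give the language $\{\mathbf{TB},\mathbf{FB},\mathbf{FN},\mathbf{TN}\}$. The atomic $\mathcal L_\circ$-literals $p,\neg p,\circ p,\bullet p$ have signs $\mathbf{TB},\mathbf{FB},\mathbf{TF},\mathbf{BN}$. The next definition follows Bienvenu, Inoue and Kozhemiachenko (2024).

**Definition 3.** An *abduction problem* is a triple $\langle\Gamma,\chi,\mathsf H\rangle$, where $\Gamma\cup\{\chi\}$ is a finite set of formulas, $\Gamma\not\models\chi$, and $\mathsf H$ is a finite set of literals. Let $\sigma,\tau\subseteq\mathsf H$.

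- $\tau$ is a *solution* if $\Gamma\cup\tau$ is satisfiable and $\Gamma,\tau\models\chi$.
- $\tau$ is *proper* if $\tau\not\models\chi$.
- $\sigma$ is *weaker* than $\tau$, written $\tau\preceq\sigma$, if $\Gamma,\tau\models\sigma$. The strict relation is $\prec$, and *equivalent* means weaker in both directions.
- A proper solution is *theory-minimal* if no proper solution is strictly weaker.

*Recognition* asks whether a given term is a theory-minimal solution. *Relevance* and *necessity* ask whether a given $h\in\mathsf H$ belongs to some, respectively every, theory-minimal solution. The logic and $\mathcal S$ are fixed, while $\mathsf H$ is part of the input. Our reductions respect the promise $\Gamma\not\models\chi$, and our algorithms do not need it.

We will often use two immediate facts. A term lying between two solutions in the order $\preceq$ is a solution. Every proper solution has a weaker theory-minimal one.

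**Convention 2.** The *component* $\tau(p)$ is the intersection of the signs that $\tau$ puts on $p$, or $D$ if there are none. A valuation lies *in* $\tau$ if it satisfies $\tau$. We write $\tau[p\mapsto E]$ for the result of replacing this component by $E$.

For $\mathcal H\subseteq\mathcal S$, let $\mathcal H^\cap$ consist of $D$ and all non-empty intersections of members of $\mathcal H$. Given a problem, put $\mathcal C_p=\{S\mid S{:}p\in\mathsf H\}^\cap$. If $E\in\mathcal C_p$, then $\tau[p\mapsto E]$ is again expressed by a subset of $\mathsf H$.

We can now define the three configurations.

**Definition 4.**

1. A *fork* is a pair $A\subseteq A'$ in $\mathcal S^\cap$ such that $A$ contains some, but not all, maximal elements of $A'$.
2. A *trap* consists of $\mathcal H\subseteq\mathcal S$, sets $A\subseteq A'$ in $\mathcal H^\cap$, and up-sets $U,V$ such that:
   - (T1) $\varnothing\neq A'\cap U\subseteq A\subseteq V$ and $A'\not\subseteq V$;
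   - (T2) every $E\in\mathcal H^\cap$ with $A'\cap U\subsetneq E\cap U\subseteq V$ satisfies $E\subseteq V$.
3. A *seesaw* consists of $\mathcal H\subseteq\mathcal S$, sets $A,A'\in\mathcal H^\cap$, and up-sets $U,V,W$ with the following properties. Here $E\in\mathcal H^\cap$ is *admissible* if $A\cap U\subseteq E\cap U\subseteq V\cup W$.
   - (S1) $\varnothing\neq A\cap U\subseteq A'$, $A\subseteq W$, $A\not\subseteq V$, $A'\subseteq V$ and $A'\not\subseteq W$.
   - (S2) For admissible $E$, if $E\cap U\subseteq W$ then $E\subseteq W$.
   - (S3) For admissible $E$, if $E\cap U\neq A\cap U$ then $E\subseteq V$.

The language $\mathcal S$ is *restrictive* if some sign omits a maximal element of $D$, and *permissive* otherwise. It is *wild* if it is restrictive and has a fork or a trap, or if it is permissive and has a seesaw. Otherwise it is *tame*.

Wildness is decidable by finite inspection. Intuitively, a fork allows several weakenings to add models jointly although none does so alone. A trap is a theory-minimal solution $A'$, for the theory $p\in U$ and observation $p\in V$, that is equivalent to an improper solution $A$. In a seesaw, weakening $A$ to $A'$ exchanges one way of being proper for another.

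**Example 2.** Let $D$ consist of incomparable values $d_1,d_2,d_3$ below a value $1$. The permissive language $\{\{1,d_1\},\{1,d_2\}\}$ has a seesaw with $A=W=\{1,d_1\}$, $A'=V=\{1,d_2\}$ and $U=\{1,d_2,d_3\}$.

For $\mathsf{BD}$, the criterion takes a simple form.

**Proposition 1.** *A language $\mathcal S$ for $\mathsf{BD}$ is wild iff at least one of the following holds.*

- *(W1) Some sign omits $\mathbf B$, and some sign contains $\mathbf B$ but not $\mathbf N$.*
- *(W2) $\mathcal S$ contains $\mathbf{TF}$ or $\mathbf{TFN}$, and some sign contains exactly one of $\mathbf T,\mathbf F$.*
- *(W3) $\mathcal S$ contains both $\{\mathbf T\}$ and $\mathbf{TN}$, or both $\{\mathbf F\}$ and $\mathbf{FN}$.*

*Proof.* Each listed condition makes $\mathcal S$ restrictive. Suppose a permissive language has a seesaw. The up-sets $V,W$ are incomparable, so by symmetry $V=\mathbf{TB}$ and $W=\mathbf{FB}$. Since $A,A'$ contain $\mathbf B$, (S1) gives $A=W$, $A'=V$ and $\mathbf F\notin U$. Thus $\mathbf 4$ is admissible. It violates (S2) if $U=\{\mathbf B\}$ and (S3) if $U=\mathbf{TB}$. So permissive languages are tame.

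Let $\mathcal S$ be restrictive. Only $\mathbf{TF}$ and $\mathbf{TFN}$ have two maximal elements, so a fork exists iff (W2) holds. If a sign $S$ contains $\mathbf B$ but not $\mathbf N$, there is a trap with $\mathcal H=\{S\}$, $A=S$, $A'=\mathbf 4$, $U=\{\mathbf B\}$ and $V=\mathbf{TFB}$. Under (W3), up to symmetry, there is one with $A=\{\mathbf T\}$, $A'=\mathbf{TN}$, $\mathcal H=\{A,A'\}$, $U=\mathbf{TFB}$ and $V=\mathbf{TB}$.

Conversely, take a trap and assume that (W1) and (W2) fail. By (T1), $A$ contains a maximal element of $A'$, and hence all of them. Also $\mathbf N\notin A$, because $V\neq\mathbf 4$. So some $S\in\mathcal H$ includes $A$ and omits $\mathbf N$. As (W1) fails, $S$ omits $\mathbf B$. It follows that $\mathbf B\notin A'$, $A'=A\cup\{\mathbf N\}$ and $\mathbf N\notin U$.

If $A=\mathbf{TF}$, then $\mathbf 4$ violates (T2). By symmetry, then, $A=\{\mathbf T\}$. Now $\mathbf{TBN}\notin\mathcal H$, since it would violate (T2). Some sign separates $\mathbf T$ from $\mathbf F$, so the failure of (W2) excludes $\mathbf{TF}$ and $\mathbf{TFN}$. Therefore $S=\{\mathbf T\}$, and $A'=\mathbf{TN}$ is itself a sign. This is (W3). ∎

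## 4 Comparing Solutions

This section shows that in a tame language, two rounds of $\mathsf{NP}$ queries suffice to compare a solution with all weaker terms.

### 4.1 Languages Without Forks and Traps

For a solution $\tau$, put $\hat\tau=\{h\in\mathsf H\mid\Gamma,\tau\models h\}$. This term is equivalent to $\tau$, and $\tau\preceq\sigma$ iff $\sigma\subseteq\hat\tau$. We also have the following fact.

> (∗) If $\hat\tau(p)\subseteq E$ and $\hat\tau(p)$ contains no maximal element of $E$, then $\tau\prec\hat\tau[p\mapsto E]$.

Indeed, take a model of $\Gamma$ in $\hat\tau$ and raise $p$ to a maximal element of $E$. By (O1), the result is still a model.

**Lemma 1.** *Suppose $\mathcal S$ has no fork and no trap. A solution $\tau$ is theory-minimal iff $\hat\tau$ is proper and no term $\hat\tau[p\mapsto E]$ with $\hat\tau(p)\subseteq E\in\mathcal C_p$ is a solution strictly weaker than $\tau$.*

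*Proof.* Let $\tau$ be theory-minimal, and suppose $\hat\tau$ is improper. Transform $\tau$ into $\hat\tau$ one variable at a time. At some step we have a proper solution $\varrho$ equivalent to $\tau$ and a variable $p$ such that $\varrho[p\mapsto A]$ is improper, where $A=\hat\tau(p)$. Put $A'=\varrho(p)$ and

$$U=\{d\mid\varrho[p\mapsto\{d\}]\text{ contains a model of }\Gamma\},\qquad V=\{d\mid\varrho[p\mapsto\{d\}]\models\chi\}.$$

These are up-sets by (O1), and (T1) holds by construction. As there is no trap, some $E\in\mathcal C_p$ satisfies $A'\cap U\subsetneq E\cap U\subseteq V$ and $E\not\subseteq V$. These three relations say that $\varrho[p\mapsto E]$ is strictly weaker than $\varrho$, is a solution, and is proper. This is a contradiction. So $\hat\tau$ is proper. All the terms in the statement are then proper too, so none is a strictly weaker solution.

For the converse, suppose $\hat\tau$ is proper. Then so is $\tau$. Assume that $\sigma\succ\tau$ is a solution. Each $\hat\tau[p\mapsto\sigma(p)]$ is a solution, and we show that one of them is strictly weaker than $\tau$.

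If some $\hat\tau(p)$ contains no maximal element of $\sigma(p)$, use (∗). Otherwise, as there is no fork, every $\hat\tau(q)$ contains all maximal elements of $\sigma(q)$. Take a model $v$ of $\Gamma$ in $\sigma$ with $v(p)\notin\hat\tau(p)$ for some $p$. Raise every other variable $q$ to a maximal element of $\sigma(q)$. The resulting model lies in $\hat\tau[p\mapsto\sigma(p)]$ but not in $\hat\tau$. ∎

### 4.2 Permissive Languages

Let $\mathcal S$ be permissive and $\Gamma$ satisfiable. Let $U_p$ be the up-set of values that $p$ takes in models of $\Gamma$, and call $E\cap U_p$ the *trace* of $E$ at $p$. All other variables can be raised to maximal values, which belong to every sign. Hence every term $\tau$ is consistent with $\Gamma$, and $p$ takes exactly the values $\tau(p)\cap U_p$ in the models of $\Gamma\cup\tau$. Consequently,

$$\tau\preceq\sigma\quad\text{iff}\quad\tau(p)\cap U_p\subseteq\sigma(p)\cap U_p\text{ for all }p.\tag{1}$$

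Given a solution $\tau$, call $E\in\mathcal C_p$ *safe* at $p$ if $\tau[p\mapsto E]$ is a solution weaker than $\tau$.

**Lemma 2.** *Suppose $\mathcal S$ is permissive and has no seesaw. A proper solution $\tau$ is theory-minimal iff there is no proper term $\sigma\succ\tau$ all of whose components are safe.*

*Proof.* The components of any solution weaker than $\tau$ are safe, by (1). This proves the 'if' direction.

Now let $\tau$ be theory-minimal, and suppose such a $\sigma$ exists. Choose it so that the set $I$ of variables at which its trace differs from that of $\tau$ is minimal. If $I=\{p\}$, then $\sigma$ is equivalent to the solution $\tau[p\mapsto\sigma(p)]$, contradicting theory-minimality. So take distinct $p,q\in I$. Put $A=\tau(p)$, $A'=\sigma(p)$, $U=U_p$ and

$$V=\{d\mid\tau[p\mapsto\{d\}]\models\chi\},\qquad W=\{d\mid\sigma[p\mapsto\{d\}]\models\chi\}.$$

We show that these sets, with the signs available at $p$, form a seesaw.

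We have $\varnothing\ne A\cap U\subseteq A'$ by (1). Properness of $\tau$ and $\sigma$ gives $A\not\subseteq V$ and $A'\not\subseteq W$. The solution $\tau[p\mapsto A']$ is strictly weaker than $\tau$, hence improper, so $A'\subseteq V$. The term $\sigma[p\mapsto A]$ is improper by minimality of $I$, so $A\subseteq W$. This proves (S1).

Let $E$ be admissible. If $E\cap U\subseteq W$, then $\sigma[p\mapsto E]$ is a solution. It is strictly weaker than $\tau$ because of $q$, so it is improper. Thus $E\subseteq W$, proving (S2).

Finally, a model of $\Gamma$ in $\tau[p\mapsto E]$ gives each $r\neq p$ a value in $\tau(r)\cap\sigma(r)$, and gives $p$ a value in $V\cup W$. It therefore satisfies $\chi$, so $\tau[p\mapsto E]$ is a solution. If $E\cap U\neq A\cap U$, this solution is strictly weaker than $\tau$, hence improper. Thus $E\subseteq V$, proving (S3). ∎

**Theorem 1.** *In an ordered logic, recognition is in $\Theta^{\mathsf P}_2$ for every tame language.*

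*Proof.* In the first round of queries, check that $\tau$ is a proper solution. If $\mathcal S$ is restrictive, also compute $\hat\tau$. The second round tests the polynomially many conditions of Lemma 1.

If $\mathcal S$ is permissive, use the first round to compute all $U_p$ and all safe sets. One further query asks for a term $\sigma$ as in Lemma 2, together with a valuation in $\sigma$ that falsifies $\chi$. This is an $\mathsf{NP}$ query by (1). ∎

## 5 Complexity of Abduction in Ordered Logics

### 5.1 Specifying Abduction Problems

For the lower bounds, we need separate control over the order $\preceq$, properness and entailment.

**Definition 5.** A *specification* $\langle G,K,\beta,\mathsf H\rangle$ consists of a monotone condition $G$, an antitone condition $K$, a condition $\beta$ that may also contain Boolean *parameters*, and a finite set $\mathsf H$ of literals. A valuation is *live* if it satisfies $G\wedge K$. It is *bad* if it is live and satisfies $\beta$ for some values of the parameters.

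**Lemma 3.** *From a specification that has a bad valuation, one can compute in polynomial time a problem $\langle\Gamma,\chi,\mathsf H\rangle$ such that for all $\sigma,\tau\subseteq\mathsf H$:*

1. *$\tau\preceq\sigma$ iff every model of $G$ in $\tau$ lies in $\sigma$;*
2. *$\tau$ is proper iff it contains a model of $K$;*
3. *$\tau$ is a solution iff it contains a model of $G$ and no bad valuation.*

*Proof.* Fix a maximal value $m$ and write $[z]$ for the monotone atom $z=m$. Replace each parameter of $\beta$ by such an atom on a fresh variable. Let $X$ be a non-empty finite set containing the variables of $\beta$. Take fresh variables $g$ and $e_{p,d}$ for $p\in X$ and $d\in D$.

Push the negations in $\neg\beta$ to the atoms and remove them by complementing sets. Then replace each atom $p\in E$ by $\bigvee_{d\in E}[e_{p,d}]$, and call the result $\gamma$. Define

$$\Gamma=\Big\{G\wedge[g]\wedge\bigwedge_{p\in X}\bigvee_{d\in D}\big([e_{p,d}]\wedge p\geq d\big)\Big\},$$

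$$\chi=\neg K\vee\Big([g]\wedge\Big(\gamma\vee\bigvee_{p\in X,\,d\in D}\big([e_{p,d}]\wedge p\not\leq d\big)\Big)\Big).$$

Both are monotone once the Boolean negation in $\neg K$ is pushed to the atoms. Every model of $G$ extends to a model of $\Gamma$ by giving the fresh variables the value $m$. This proves statement 1 and the consistency part of statement 3. Taking $g\neq m$ proves statement 2.

Suppose $v$ satisfies $\Gamma$ and falsifies $\chi$. Then $v$ is live and $\gamma$ is false. For each $p\in X$, some $[e_{p,d}]$ is true with $d\leq v(p)$, and the falsity of $\chi$ gives $v(p)\leq d$. Hence every $[e_{p,v(p)}]$ is true. If $\beta$ were false, $\gamma$ would therefore be true. So $v$ is bad.

Conversely, extend a bad valuation by suitable parameter values, put $g=m$, and make $[e_{p,d}]$ true exactly when $v(p)=d$. The result satisfies $\Gamma$ and falsifies $\chi$. This proves statement 3 and $\Gamma\not\models\chi$.

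Finally, $\Gamma$ is not valid because of $[g]$, and $\chi$ is satisfiable because $|D|\geq2$. Thus both conditions are non-constant and can be written as formulas. ∎

From now on, we apply the vocabulary of Definition 3 to specifications by means of statements 1–3.

We encode Boolean choices by pairs of hypotheses, as Eiter and Gottlob (1995) do. Given a sign $S$ and a value $o\notin S$, take hypotheses $S{:}x_i^0$ and $S{:}x_i^1$ for $1\leq i\leq k$, where $k\geq1$. A *cover* is a set of these hypotheses that meets every pair. The minimal covers are $\xi_b=\{S{:}x_i^{1-b_i}\mid i\leq k\}$ for $b\in\{0,1\}^k$. With parameters $b_i$, put

$$Q=\bigvee_i(x_i^0=o\wedge x_i^1=o),\qquad \mu(b)=\bigwedge_i\big((\neg b_i\wedge x_i^0=o)\vee(b_i\wedge x_i^1=o)\big).$$

A set of these hypotheses is a cover iff it contains no model of $Q$. A cover contains a model of $\mu(b)$ iff it equals $\xi_b$.

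### 5.2 Wild Languages

We first show that every wild language lets a single solution have a weaker rival for each Boolean assignment.

Let $Y$ consist of variables $y_0$ and $y_j^0,y_j^1$ for $1\leq j\leq n$. For $a\in\{0,1\}^n$, let $Y_a=\{y_0,y_1^{a_1},\dots,y_n^{a_n}\}$. Given $L\subseteq D$, put

$$\mathsf{pick}=(y_0\in L)\wedge\bigwedge_j(y_j^0\in L\vee y_j^1\in L).$$

The *code* of a term $\sigma$ is the set of all $a$ such that some live valuation in $\sigma$ maps $Y_a$ into $L$. It is non-empty iff $\sigma$ contains a live model of $\mathsf{pick}$.

**Lemma 4.** *Let $\mathcal S$ be wild. In time polynomial in $n$, one can construct a specification, a set $L$, a term $\tau_0$ and hypotheses $h,h'$ such that:*

- *(F1) $\tau_0$ is a proper solution containing $h$ but not $h'$;*
- *(F2) a proper solution $\sigma$ with empty code satisfies $\sigma\preceq\tau_0$, and one with non-empty code contains $h'$ but not $h$;*
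- *(F3) for every $a$, some $\sigma_a\succeq\tau_0$ has code $\{a\}$ and contains no bad valuation.*

*Proof.* We distinguish three cases.

**Case 1: there is a fork $A\subseteq A'$.** Choose maximal elements $m,d$ of $A'$ with $m\in A$ and $d\notin A$, and a sign $S\supseteq A$ that omits $d$. On each $y\in Y$, allow all signs that include $A$. On a new variable $r$, allow $S$ and all signs that include $A'$. Put $h=S{:}y_0$, $h'=S{:}r$, $\tau_0=\mathsf H\setminus\{h'\}$ and $L={\uparrow}\{d\}$. With $z$ ranging over $Y\cup\{r\}$, let

$$O=\bigvee_z z\notin{\downarrow}A',\qquad G=O\vee\mathsf{pick}\vee\bigwedge_z z\geq m,\qquad K=\top,\qquad\beta=O\vee r=d.$$

Inside ${\downarrow}A'$, the atoms $z\geq m$ and $z\geq d$ mean $z=m$ and $z=d$. The only model of $G$ in $\tau_0$ is therefore the constant valuation $m$, which is not bad. This gives (F1).

A solution $\sigma$ contains no model of $O$. If its code is empty, its only model of $G$ is again the constant $m$, so $\sigma\preceq\tau_0$. Otherwise $d\in\sigma(y_0)$, so $h\notin\sigma$. In that case $h'\in\sigma$, for otherwise a model of $\mathsf{pick}$ with $r=d$ would be bad. This gives (F2).

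For (F3), take the components $A'$ on $Y_a$, $A$ on $Y\setminus Y_a$, and $A'\cap S$ on $r$.

**Case 2: $\mathcal S$ is restrictive and has a trap.** Since $A\subseteq V\neq D$, some sign $S$ omits a minimal value $o$. Put $L=\{o\}$.

*Suppose first that $S$ contains all maximal values.* Take a sign $S'$ that omits a maximal value $m$, and new variables $r,t$. With $z$ ranging over $Y\cup\{r\}$, the hypotheses are $h=S'{:}t$ and all $S{:}z$. Put $h'=S{:}r$, $\tau_0=\{h\}$ and

$$G=(t=m)\vee\bigwedge_z z=m,\qquad K=\mathsf{pick},\qquad\beta=(r\notin S).$$

A term containing $h$ is $\preceq\tau_0$, and it has no live valuation because $m\neq o$. In particular, (F1) holds. A proper solution without $h$ has live valuations with $t=m$ and any permitted value of $r$. So its code is non-empty and it contains $h'$. This gives (F2).

For (F3), take $\sigma_a=\{S{:}z\mid z\notin Y_a\}$, which is weaker than $\tau_0$ because $m\in S$.

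*Suppose next that $S$ omits a maximal value $m$.* Among the signs of $\mathcal H$ that include $A$, choose an inclusion-minimal set $\mathcal M$ with $A'\cap\bigcap\mathcal M\subseteq V$. It is non-empty, and none of its members includes $A'$.

Let $\tau_0$ consist of all $S{:}y$ for $y\in Y$ and, on a new variable $t$, all signs of $\mathcal H$ that include $A'$. Obtain $\mathsf H$ by adding the signs of $\mathcal M$ on $t$, and let $h'$ be one of the added literals. Put $h=S{:}y_0$ and

$$G=(t\in U)\vee\bigvee_{y\in Y}y=m,\qquad K=(t\notin V)\vee\mathsf{pick},\qquad\beta=(t\notin V).$$

Property (F1) follows from (T1). Let $\sigma$ be a proper solution, and note that $\sigma(t)\supseteq A\supseteq A'\cap U$.

If $\sigma$ contains every $S{:}y$, then its code is empty, $\sigma(t)\cap U\subseteq V$ and $\sigma(t)\not\subseteq V$. By (T2), $\sigma(t)\cap U=A'\cap U$, so $\sigma\preceq\tau_0$.

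If $\sigma$ omits some $S{:}y$, then setting $y=m$ shows that $\sigma(t)\subseteq V$. Minimality of $\mathcal M$ gives $h'\in\sigma$. Properness now requires a model of $\mathsf{pick}$ in $\sigma$, so $h\notin\sigma$. Choosing $t\in A'\cap U$ makes this model live, so the code is non-empty. This proves (F2).

For (F3), take $\sigma_a=\mathsf H\setminus\{S{:}y\mid y\in Y_a\}$. Its component at $t$ lies between $A$ and $V$.

**Case 3: there is a seesaw.** Call an admissible set *raised* if it is not included in $W$. For example, $A'$ is raised. For a raised $E$, the set $E^*=(E\cap U)\setminus W$ is non-empty by (S2). Hence $E\subseteq V$ by (S3), and so $A\not\subseteq E$.

Choose a minimal $\mathcal H_0\subseteq\mathcal H$ that contains all signs of $\mathcal H$ including $A$ and such that $\mathcal H_0^\cap$ has a raised member. By minimality, all its signs include $A\cap U$. Some $S'\in\mathcal H_0$ does not include $A$, and by minimality no raised set can be obtained from $\mathcal H_0$ without $S'$. Choose a raised $R\in\mathcal H_0^\cap$ with $R^*$ inclusion-minimal. Take $d\in R^*$ and a sign $S\in\mathcal H_0$ that includes $A$ and omits $d$.

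Allow all signs of $\mathcal H_0$ on every $y\in Y$, and let $\tau_0$ use those that include $A$. Put $h=S{:}y_0$, $h'=S'{:}y_0$, $L=D\setminus W$, $O=\bigvee_y y\notin V\cup W$, and

$$G=\bigwedge_y y\in U,\qquad K=O\vee\mathsf{pick}\vee\bigwedge_y y\notin V,\qquad\beta=O\vee y_0\notin W\cup R.$$

Since $\varnothing\neq A\cap U\subseteq V\cap W$, the term $\tau_0$ contains a model of $G$ and no live valuation. It is proper because $A\not\subseteq V$. So (F1) holds.

Let $\sigma$ be a proper solution. It contains no model of $G\wedge O$, so its components are admissible. By (S2) and (S3), they are included in $V\cup W$, so $O$ is false throughout $\sigma$. By (S2), if $\sigma$ contains a model of $\mathsf{pick}$, it contains a live one.

If the code of $\sigma$ is empty, properness thus forces $\sigma(y)\not\subseteq V$ for all $y$. Then (S3) gives $\sigma\preceq\tau_0$. If the code is non-empty, then $\sigma(y_0)$ is raised, so $h'\in\sigma$. Every value in $\sigma(y_0)^*$ is taken by $y_0$ in a live valuation in $\sigma$, so $\sigma(y_0)^*\subseteq R^*$. Equality holds by the choice of $R$. Hence $d\in\sigma(y_0)$ and $h\notin\sigma$. This proves (F2).

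For (F3), take the components $R$ on $Y_a$ and $A$ elsewhere. ∎

By (F1) and (F2), the code of $\tau_0$ is empty. Each $\sigma_a$ therefore contains a live valuation outside $\tau_0$, and is a proper solution strictly weaker than $\tau_0$.

**Theorem 2.** *For every ordered logic and every wild language, recognition is $\Pi^{\mathsf P}_2$-complete, relevance is $\Sigma^{\mathsf P}_3$-complete, and necessity is $\Pi^{\mathsf P}_3$-complete.*

*Proof.* The membership argument of Bienvenu, Inoue and Kozhemiachenko (2024) works in any finite-valued logic. To refute theory-minimality, verify with an $\mathsf{NP}$ oracle that the input is not a proper solution, or that a guessed term is a strictly weaker proper solution. For relevance and non-necessity, first guess a term that contains, respectively omits, the hypothesis.

For hardness, consider a quantified Boolean formula $\Phi=\exists b\,\forall a\,\exists c\ \phi(b,a,c)$, with $b\in\{0,1\}^k$ and $a\in\{0,1\}^n$. Start with the specification of Lemma 4.

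Some sign $S$ omits a value $o$ that is maximal or minimal. This is clear if $\mathcal S$ is restrictive, and follows from $A\subseteq W\neq D$ if it has a seesaw. Add the hypotheses $S{:}x_i^0,S{:}x_i^1$ on fresh variables. Replace $G$ by $G\vee Q$ if $o$ is maximal, and otherwise replace $K$ by $K\vee Q$. Replace $\beta$ by

$$\beta\vee Q\vee\big(\kappa(a)\wedge\mu(b)\wedge\phi(b,a,c)\big).$$

Here $a,b,c$ are parameters, and $\kappa(a)$, written in the same way as $\mu(b)$, says that $Y_a$ is mapped into $L$.

One of $G,K$ is unchanged. Any of its models becomes bad when the $x$-variables are chosen to satisfy $Q$. So Lemma 3 applies, and every proper solution includes a cover. On covers, $Q$ is false. The proper solutions are therefore exactly the terms $\sigma\cup\xi$ such that:

- $\sigma$ is a proper solution of the original specification and $\xi$ is a cover;
- if $\xi=\xi_b$, then $\phi(b,a,\cdot)$ is unsatisfiable for every $a$ in the code of $\sigma$.

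Among these terms, $\sigma\cup\xi\preceq\sigma'\cup\xi'$ iff $\sigma\preceq\sigma'$ and $\xi'\subseteq\xi$.

We claim that the proper solution $\tau_0\cup\xi_b$ is theory-minimal iff $\forall a\,\exists c\ \phi(b,a,c)$. If $\phi(b,a,\cdot)$ is unsatisfiable, then $\sigma_a\cup\xi_b$ is a strictly weaker proper solution. Conversely, any strictly weaker proper solution is $\sigma\cup\xi_b$ with $\sigma\succ\tau_0$. By (F2), the code of $\sigma$ contains some $a$, and then $\phi(b,a,\cdot)$ is unsatisfiable. The claim, with a dummy variable $b_1$, proves hardness of recognition.

If $\Phi$ is true, some $\tau_0\cup\xi_b$ is theory-minimal. Then $h$ is relevant and $h'$ is not necessary.

Suppose $\Phi$ is false, and let $\sigma\cup\xi$ be a proper solution in which $\sigma$ has empty code. Choose $b$ with $\xi_b\subseteq\xi$, and $a$ with $\phi(b,a,\cdot)$ unsatisfiable. Then

$$\sigma\cup\xi\ \preceq\ \tau_0\cup\xi_b\ \prec\ \sigma_a\cup\xi_b,$$

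so $\sigma\cup\xi$ is not theory-minimal. By (F2), every theory-minimal solution thus omits $h$ and contains $h'$. So $h$ is not relevant and $h'$ is necessary. ∎

**Corollary 1.** *Recognition, relevance and necessity are complete for $\Pi^{\mathsf P}_2$, $\Sigma^{\mathsf P}_3$ and $\Pi^{\mathsf P}_3$, respectively, in each of these settings:*

1. *$\mathsf{BD}$, or any expansion of it by finitely many truth-functional connectives, with $\mathcal L_\triangle$-literals or with atomic $\mathcal L_\circ$-literals as hypotheses;*
2. *any logic ordered by equality, such as $\mathsf{CPL}$ or $\mathsf{BD}_\triangle$, with any hypothesis language.*

*Proof.* Both languages in the first setting satisfy (W1). Hardness persists in expansions, and the membership argument is unaffected by extra connectives or by synonymous literals such as $p$ and $\triangle p$. In the second setting all values are maximal, so any sign $S$ gives a fork $S\subseteq D$. ∎

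### 5.3 Tame Languages

**Theorem 3.** *For every ordered logic and every tame language:*

1. *recognition is $\mathsf{DP}$-hard and in $\Theta^{\mathsf P}_2$;*
2. *relevance is $\Sigma^{\mathsf P}_2$-complete;*
3. *necessity is $\mathsf{NP}$-hard and in $\Pi^{\mathsf P}_2$. It is $\Pi^{\mathsf P}_2$-complete if one sign is properly included in another, or if some sign omits a maximal or a minimal value.*

*Proof.* The upper bounds follow from Theorem 1 by guessing a term. For hardness, fix a sign $S$ and a value $o\notin S$. Unless stated otherwise, $G=K=\top$.

Let $\phi,\psi$ be formulas in the parameters. Take $\mathsf H=\{S{:}r,S{:}t\}$ and $\beta=(t\notin S)\vee(r\notin S\wedge\phi)\vee\psi$. Then $\mathsf H$ is a theory-minimal solution iff $\psi$ is unsatisfiable and $\phi$ is satisfiable. For $\psi=\bot$, the hypothesis $S{:}r$ is necessary iff $\phi$ is satisfiable. This gives the $\mathsf{DP}$ and $\mathsf{NP}$ lower bounds.

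For the remaining bounds, let $\Psi=\exists b\,\forall c\ \neg\phi(b,c)$, where we may assume that $\phi$ is satisfiable. The hypotheses are $S{:}r$ and all $S{:}x_i^0,S{:}x_i^1$.

*Relevance.* Take $\beta=Q\vee(\mu(b)\wedge(r\notin S\vee\phi(b,c)))$. A non-minimal cover is a solution with or without $S{:}r$, and deleting $S{:}r$ weakens it strictly. The other solutions are the terms $\xi_b\cup\{S{:}r\}$ with $\phi(b,\cdot)$ unsatisfiable, and these are theory-minimal. So $S{:}r$ is relevant iff $\Psi$ holds.

*Necessity when $S\subsetneq S'$ are signs.* In the preceding construction, add the hypothesis $S'{:}r$ and add the disjunct $r\notin S'$ to $\beta$. A theory-minimal solution with a non-minimal cover has component $S'$ at $r$, so it contains $S'{:}r$. The solutions $\xi_b\cup\{S{:}r\}$ remain theory-minimal. So $S'{:}r$ is necessary iff $\Psi$ fails.

*Necessity when $o$ is maximal or minimal.* Put $C=\bigwedge_i(x_i^0=o\vee x_i^1=o)$. Take $(G,K)=(C,\top)$ if $o$ is maximal and $(\top,C)$ otherwise. Let $\beta=(r\notin S)\wedge\mu(b)\wedge\phi(b,c)$. A proper solution without $S{:}r$ contains a model of $C$, so it is a subset of some $\xi_b$, and $\phi(b,\cdot)$ must be unsatisfiable. Conversely, for such a $b$, the term $\xi_b$ is a proper solution and no weaker term contains $S{:}r$. So $S{:}r$ is necessary iff $\Psi$ fails. ∎

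## 6 Complexity of $\mathsf{BD}$ Abduction

We now determine the exact complexity for the tame languages of $\mathsf{BD}$. Table 1 gives the full classification.

| Language $\mathcal S$ | Sample literal forms | Recognition | Relevance | Necessity |
|---|---|---|---|---|
| satisfies (W1), (W2) or (W3) | $p,\ \circ p$ | $\Pi^{\mathsf P}_2$ | $\Sigma^{\mathsf P}_3$ | $\Pi^{\mathsf P}_3$ |
| tame, contains at least two of $\mathbf{TF},\mathbf{TFN},\mathbf{BN}$ | $\circ p,\ \bullet p$ | $\Theta^{\mathsf P}_2$ | $\Sigma^{\mathsf P}_2$ | $\Pi^{\mathsf P}_2$ |
| tame, contains $\mathbf{TFB}$, $\mathbf{BN}$ and at least one of $\mathbf{TB},\mathbf{FB}$ | $p\vee\neg p,\ \bullet p,\ p$ | $\mathsf{BH}_4$ | $\Sigma^{\mathsf P}_2$ | $\Pi^{\mathsf P}_2$ |
| $\mathcal S=\{\mathbf{BN}\}$ or $\mathcal S\subseteq\{\mathbf{TBN},\mathbf{FBN}\}$ | $\bullet p$ | $\mathsf{DP}$ | $\Sigma^{\mathsf P}_2$ | $\mathsf{NP}$ |
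| all others | $p,\ \neg p$ | $\mathsf{DP}$ | $\Sigma^{\mathsf P}_2$ | $\Pi^{\mathsf P}_2$ |

*Table 1: Theory-minimal abduction in $\mathsf{BD}$. Each task is complete for the class shown.*

### 6.1 Solution Recognition

The languages in the second row are restrictive. Those in the third row are permissive, since (W1) fails. We treat the two kinds separately.

**Theorem 4.** *Let $\mathcal S$ be a tame restrictive language for $\mathsf{BD}$. Recognition is $\Theta^{\mathsf P}_2$-complete if $\mathcal S$ contains at least two of $\mathbf{TF},\mathbf{TFN},\mathbf{BN}$, and $\mathsf{DP}$-complete otherwise.*

*Proof.* Suppose that for each solution $\tau$ we can find in polynomial time the components of $\hat\tau$ and the terms of Lemma 1 that are strictly weaker than $\tau$. Then that lemma requires one entailment, one satisfiability test and polynomially many non-entailments. Recognition is then in $\mathsf{DP}$, and complete by Theorem 3.

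If neither $\mathbf{TF}$ nor $\mathbf{TFN}$ is a sign, every member of $\mathcal S^\cap$ has a greatest element. To test whether a model of $\Gamma$ in $\sigma$ gives $p$ a value $d\in\sigma(p)$, set all other variables to their greatest permitted values and evaluate $\Gamma$. So $\hat\tau$ and $\preceq$ are computable in polynomial time. Bienvenu, Inoue and Kozhemiachenko (2024) use this idea for $\mathcal L_\triangle$-terms.

Otherwise, the failure of (W1) and (W2) gives $\mathcal S\subseteq\{\mathbf{TF},\mathbf{TFN},\mathbf{BN},\{\mathbf N\}\}$. If only one of the first three signs occurs, distinct members of $\mathcal S^\cap$ share no maximal element. By (∗), $\hat\tau$ has the same components as $\tau$, and every enlargement of a component is a strict weakening. Recognition is again in $\mathsf{DP}$.

It remains to prove hardness when at least two of those signs occur. Choose $M\in\mathcal S\cap\{\mathbf{TF},\mathbf{TFN}\}$. Let $(A,A',m)$ be $(\mathbf{BN},\mathbf 4,\mathbf B)$ if $\mathbf{BN}\in\mathcal S$, and $(\mathbf{TF},\mathbf{TFN},\mathbf T)$ otherwise.

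Take a nested sequence $\phi_1,\psi_1,\dots,\phi_n,\psi_n$. Write the $\psi_i$ in parameters, and the $\phi_i$ in negation normal form over variables $u$. Obtain $\phi_i^+$ by replacing the literals $u$ and $\neg u$ with $u\geq\mathbf T$ and $u\geq\mathbf F$. The hypotheses are all $M{:}u$ and, on fresh variables $p_i$, all signs that include $A$. Put $K=\top$ and

$$O=\bigvee_u u=\mathbf B\ \vee\ \bigvee_i p_i\notin{\downarrow}A',\qquad G=O\vee\bigwedge_i(p_i\geq m\vee\phi_i^+),$$

$$\beta=O\vee\bigvee_u u\notin M\vee\bigvee_i(p_i\notin A\wedge\psi_i).$$

The term $\mathsf H$ is a proper solution. A strictly weaker solution contains a model $v$ of $G$ that is outside $\mathsf H$ and is not bad. Then $O$ is false, and for some $i$ we have $v(p_i)\notin A$ with $\psi_i$ unsatisfiable. Since $v(p_i)\not\geq m$, the valuation satisfies $\phi_i^+$. No $u$ has value $\mathbf B$, so $\phi_i$ is classically satisfiable.

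Conversely, if $\phi_i$ is satisfiable and $\psi_i$ is not, then $\mathsf H[p_i\mapsto A']$ is a strictly weaker proper solution. Thus $\mathsf H$ is theory-minimal iff the number of satisfiable formulas is even. Since $\Theta^{\mathsf P}_2$ is closed under complement, hardness follows. ∎

**Theorem 5.** *Let $\mathcal S$ be a permissive language for $\mathsf{BD}$. Recognition is $\mathsf{BH}_4$-complete if $\mathcal S$ contains $\mathbf{TFB}$, $\mathbf{BN}$ and at least one of $\mathbf{TB},\mathbf{FB}$. Otherwise it is $\mathsf{DP}$-complete.*

*Proof.* The sets $U_p$ are computable in polynomial time by setting the other variables to $\mathbf B$. By (O1), properness is preserved when the upward closures of the components grow.

*Representatives.* Two sets containing $\mathbf B$ have incomparable upward closures only if they are $\mathbf{TB}$ and $\mathbf{FB}$. If these two have comparable traces at $p$, one of them includes $U_p$. For each trace realised in $\mathcal C_p$, we can therefore choose a *representative* with the greatest upward closure, choosing $\mathbf 4$ for the trace $U_p$. Representatives with comparable traces then have comparable upward closures.

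Check that the input is a proper solution, which is a $\mathsf{DP}$ condition. Replace its components by their representatives, obtaining an equivalent proper solution $\tau$. A *move* is a term $\tau[p\mapsto E]$, where $E$ is a representative whose trace properly includes that of $\tau(p)$.

We claim that $\tau$ is theory-minimal iff no move is a proper solution. Let $\sigma\succ\tau$ be a proper solution, which we may assume consists of representatives. Each move $\tau[p\mapsto\sigma(p)]$ with $\sigma(p)\neq\tau(p)$ is a solution. If ${\uparrow}\tau(p)\subseteq{\uparrow}\sigma(p)$ for one of these moves, it is proper because $\tau$ is. Otherwise ${\uparrow}\sigma(q)\subseteq{\uparrow}\tau(q)$ for all $q$, and these moves are proper because $\sigma$ is. The other direction is immediate.

*Descending moves.* Call a move *descending* if ${\uparrow}E\subsetneq{\uparrow}\tau(p)$. All other moves are proper, so we require that none of them be a solution. This is an $\mathsf{NP}$ condition.

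For a descending move, $E\not\subseteq\tau(p)$ shows that $\tau(p)$ is not an up-set. So $\mathbf N\in\tau(p)$, while $\mathbf N\notin E$, and hence $\mathbf N\notin U_p$. As $E\neq\mathbf 4$ is a representative,

$$\{\mathbf B\}\subseteq\tau(p)\cap U_p\subsetneq E\cap U_p\subsetneq U_p\subseteq\mathbf{TFB}.$$

Therefore $U_p=\mathbf{TFB}$, $\tau(p)=\mathbf{BN}$ and $E\in\{\mathbf{TB},\mathbf{FB}\}$. Moreover, $E\cup\{\mathbf N\}\notin\mathcal C_p$ by the choice of representatives. Neither $E$ nor $\mathbf{BN}$ is an intersection of larger sets that avoids using $E\cup\{\mathbf N\}$, so both are signs.

If $\mathcal S$ lacks $\mathbf{BN}$, or lacks both $\mathbf{TB}$ and $\mathbf{FB}$, there are thus no descending moves. If it lacks $\mathbf{TFB}$, every component has a least element, so properness is decidable in polynomial time. In both cases recognition is in $\mathsf{DP}$, and complete by Theorem 3.

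*Membership in $\mathsf{BH}_4$.* Assume the $\mathsf{DP}$ and $\mathsf{NP}$ conditions above hold. Suppose distinct variables $p,q$ admit descending moves. The move $\tau[q\mapsto\mathbf 4]$ is not descending, so it contains a model of $\Gamma$ that falsifies $\chi$. This model gives $p$ the value $\mathbf B$. Lowering $q$ to $\mathbf N$ shows that every move at $p$ is proper. So if two or more variables admit descending moves, it only remains to check that no such move is a solution.

Suppose only $p$ admits descending moves. At most one of them is a solution, because $U_p=\mathbf{TB}\cup\mathbf{FB}$ and $\tau[p\mapsto\mathbf 4]$ is not a solution. An improper move is always a solution. The remaining requirement is therefore that no descending move is a solution or that some descending move is improper. This is a disjunction of an $\mathsf{NP}$ and a $\mathsf{coNP}$ condition. Its conjunction with a $\mathsf{DP}$ condition is a union of two $\mathsf{DP}$ conditions.

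*Hardness for $\mathsf{BH}_4$.* By symmetry, let $\mathbf{TB}\in\mathcal S$. Take nested formulas $\phi_1,\dots,\phi_4$, of which $\ell$ are satisfiable. Write $\phi_1,\phi_3,\phi_4$ in parameters, and $\phi_2$ in negation normal form over variables $u$. Obtain $\phi_2^-$ by replacing $u$ and $\neg u$ with $u\leq\mathbf T$ and $u\leq\mathbf F$.

Let $\tau$ consist of $\mathbf{BN}{:}p$, $\mathbf{TFB}{:}r$ and all $\mathbf{TFB}{:}u$. Put $\mathsf H=\tau\cup\{\mathbf{TB}{:}p\}$, $O=\bigvee_u u=\mathbf N$, and

$$G=(p\in\mathbf{TFB}),\qquad K=O\vee(p\leq\mathbf F)\vee(r=\mathbf N)\vee\phi_2^-,$$

$$\beta=O\vee(p=\mathbf F)\vee(r=\mathbf N\wedge\phi_1)\vee(p=\mathbf T\wedge\phi_3)\vee\phi_4.$$

The term $\tau$ is proper because it permits $p=\mathbf N$. Its live valuations are those with $p=\mathbf B$ that satisfy $\phi_2^-$. So it is a solution iff $\ell\leq3$. If $\ell=0$, deleting $\mathbf{TFB}{:}r$ gives a strictly weaker proper solution.

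If $1\leq\ell\leq3$, every solution contains all the $\mathbf{TFB}$-literals and some literal on $p$. The only candidate strictly weaker than $\tau$ is then $\tau[p\mapsto\mathbf{TB}]$. It is a proper solution iff $\phi_2$ is satisfiable and $\phi_3$ is not, that is, iff $\ell=2$. Hence $\tau$ is a theory-minimal solution iff $\ell$ is odd. ∎

### 6.2 Relevance and Necessity of Hypotheses

Theorems 2 and 3 settle relevance. For necessity, four languages remain.

**Theorem 6.** *Let $\mathcal S$ be a tame language for $\mathsf{BD}$. Necessity is $\mathsf{NP}$-complete if $\mathcal S=\{\mathbf{BN}\}$ or $\mathcal S\subseteq\{\mathbf{TBN},\mathbf{FBN}\}$, and $\Pi^{\mathsf P}_2$-complete otherwise.*

*Proof.* The listed languages are exactly those whose signs all contain $\mathbf B$ and $\mathbf N$ and are pairwise incomparable. By Theorem 3, it suffices to prove membership in $\mathsf{NP}$ for them. Here every term is proper and consistent with $\Gamma$.

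Let $h=S{:}p$ and $\varrho=\mathsf H\setminus\{h\}$. We show that $h$ is necessary iff $\Gamma,\varrho\not\models\chi$. If this entailment fails, every solution contains $h$.

If it holds, take a theory-minimal $\sigma\succeq\varrho$. We are done unless $h\in\sigma$. In that case $\varrho(p)\cap U_p\subseteq S$ by (1). In these languages $\varrho(p)$ includes $\mathbf 4\setminus S$, so $U_p\subseteq S$, that is, $\Gamma\models h$. Then $\sigma\setminus\{h\}$ is equivalent to $\sigma$ and is a theory-minimal solution without $h$. ∎

## 7 Discussion and Future Work

In an ordered logic, a finite test on the hypothesis language decides whether theory-minimal abduction attains its general upper bounds. For $\mathsf{BD}$, the test reduces to three conditions on pairs of signs, and we have found the exact complexity in every case. One practical consequence is that for tame languages, recognition needs only two rounds of calls to a satisfiability solver.

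Several questions are left open. For ordered logics in general, we have placed tame recognition between $\mathsf{DP}$ and $\Theta^{\mathsf P}_2$ without locating it exactly. Theorem 5 raises the question of whether larger orders give higher levels of the Boolean hierarchy. Our classification also assumes unrestricted theories and one-variable hypotheses, so it does not cover Horn theories or literals $\circ\phi$ with compound $\phi$. Finally, finite truth-functional expansions of $\mathsf{BD}$ that are not ordered inherit the completeness results for wild languages, but their remaining languages need a separate analysis.
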